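# A Complexity Trichotomy for Robust PCA with an $\ell_{2,0}$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when robust PCA with an unrelaxed $\ell_{2,0}$ penalty on the outliers can be solved to global optimality. We answer for every separable, nondecreasing, lower semicontinuous penalty on the singular values of the low rank term. Unless P = NP, exactly three cases occur: the problem is solvable in polynomial time, it is approximable within some constant ratio but not every ratio, or it is not approximable within any constant ratio. The first boundary is an operator monotonicity condition and the second is a doubling condition. With the nuclear norm, the exact decomposition problem is polynomial. Its least squares version is NP-hard for all regularization parameters, but approximable within $5/4$. With a Schatten penalty of exponent $p$, the least squares version is polynomial if and only if $4/3\le p\le 2$.

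**Keywords:** group sparsity, robust PCA, $\ell_{2,0}$ regularization, operator monotone functions, submodularity, hardness of approximation.

## 1. Introduction

Robust principal component analysis (rPCA) splits a data matrix $M$ into a low rank term $L$ and a sparse term $S$. When whole observations are corrupted, the natural measure of $S$ is its number of nonzero columns, $\|S\|_{2,0}$. Existing methods fall into three families. The first replaces this count by the convex $\ell_{2,1}$ norm [2]. The second keeps a counting penalty, usually an entrywise one, and performs local descent [3, 4, 5]. The third imposes budgets on the rank and on the number of outliers. That problem is hard under the small set expansion hypothesis [6, 7], and the known exact algorithms are exponential in the dimension [8]. Hardness under budgets does not, however, imply hardness of a penalized criterion.

In their work on group hard thresholding, Chonavel, Aïssa-El-Bey and Hajji [1, Section 4.2] relax the rank but keep the count:

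$$\min_{L,S}\ \|M-L-S\|_F^2+\alpha\|S\|_{2,0}+\beta\|L\|_\star. \tag{1}$$

They then outline an ADMM scheme whose multiplier enforces $M=L+S$. That scheme therefore addresses a problem of the form

$$\min_{L+S=M}\ \alpha\|S\|_{2,0}+\beta\|L\|_\star. \tag{2}$$

*Can either problem be solved globally in polynomial time, and which property of the penalty on $L$ decides this?*

The closest earlier result is an inequality of Audenaert, Hiai and Petz [9] and of Friedland and Gaubert [10]: if $-h'$ is operator monotone, the trace of $h$ is submodular on principal submatrices. Bach [11] uses such set functions to build sparsity inducing norms. Hardt and Moitra [6] exploit the matroid structure of the rank for noiseless subspace recovery. Our exact algorithm follows quickly from this inequality. The main work lies in showing that no other penalty is tractable and in classifying the remaining ones. Classifications of this kind are known for Boolean constraint problems [12], but they do not apply directly, since a spectral cost is not a sum of local constraints.

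We obtain the following results:

- ***(i)*** a necessary and sufficient condition for polynomial time solvability;
- ***(ii)*** a necessary and sufficient condition for constant ratio approximability;
- ***(iii)*** a separation between (1) and (2), and a $5/4$ approximation for (1);
- ***(iv)*** the exact range of tractable Schatten exponents.

Section 2 sets up the problem and states the classification. Sections 3 and 4 give the algorithms, and Section 5 the matching hardness results. Section 6 treats the usual penalties, and Section 7 closes with open questions.

**Notations.** The matrix $M=[m_1,\dots,m_N]$ has $K$ rows. For a set $I$ of indices, $M_I$ is the corresponding column submatrix, $C_I=M_IM_I^T$, and $G_{II}$ is a principal submatrix of $G$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. Divided differences are $f[\lambda,\mu]=(f(\lambda)-f(\mu))/(\lambda-\mu)$, with $f[\lambda,\lambda]=f'(\lambda)$.

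## 2. Problem formulation

Let $\varphi:[0,\infty)\to[0,\infty]$ be nondecreasing and lower semicontinuous, with $\varphi(0)=0$. We replace $\beta\|L\|_\star$ by $\sum_j\varphi(\sigma_j(L))$ in (1) and (2). We call the resulting problems the *noisy* and the *noiseless* problem, and in the latter we take $\varphi$ finite.

### 2.1. Reduction to a choice of columns

The *profile* $h$ of the problem is defined by

$$h(\sigma^2)=\min_{s\ge0}\ (\sigma-s)^2+\varphi(s)\quad\text{(noisy)},\qquad h(\sigma^2)=\varphi(\sigma)\quad\text{(noiseless)}.$$

In both cases $h$ is finite, nondecreasing and lower semicontinuous, and $h(0)=0$. From now on, $h$ is any function with these properties. Set

$$F(I)=\operatorname{tr}h(C_I),\qquad \mathcal L(I)=F(I)+\alpha(N-|I|),\qquad \mathcal L^*=\min_I\mathcal L(I).$$

**Theorem 1.** *The optimal value of the rPCA problem is $\mathcal L^*$. Each set $I$ gives a pair $(L,S)$ of cost at most $\mathcal L(I)$, and each pair gives a set whose value $\mathcal L(I)$ is at most the cost of the pair.*

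**Proof.** Given $(L,S)$, let $I$ index the zero columns of $S$. Deleting columns does not increase singular values. Hence the noisy cost is at least

$$\|M_I-L_I\|_F^2+\sum_j\varphi(\sigma_j(L_I))+\alpha(N-|I|).$$

This is at least $\mathcal L(I)$ by Mirsky's inequality $\|M_I-L_I\|_F^2\ge\sum_j(\sigma_j(M_I)-\sigma_j(L_I))^2$.

Conversely, given $I$, put $L=0$ and $S=M$ outside $I$. On $I$, put $S_I=0$ and obtain $L_I$ by replacing each singular value of $M_I$ with a minimizer $s$. The noiseless case is the same, with $L_I=M_I$. ∎

### 2.2. Review of operator monotone functions

A function $f:(0,\infty)\to\mathbb R$ is *operator monotone* if $0\prec C\preceq C'$ implies $f(C)\preceq f(C')$ in every dimension. By Loewner's theorem [13, Chapter V], this is equivalent to each of the following properties:

- $f$ is $C^1$ and all the *Loewner matrices* $(f[\lambda_a,\lambda_b])_{a,b}$ are positive semidefinite;
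- $f$ is analytic and continues analytically to the upper half-plane, with nonnegative imaginary part there.

Such a function is concave. We also use two standard facts. First, $C\mapsto\operatorname{tr}h(C)$ is concave when $h$ is concave. Second, for $g\in C^1$, the derivative of $G\mapsto g(G)$ is the entrywise product with $(g[\lambda_a,\lambda_b])_{a,b}$ in an eigenbasis of $G$ (the Daleckii–Krein formula).

### 2.3. The three classes

Consider the *Loewner condition* and the *doubling condition*:

**(L)** $h$ is differentiable on $(0,\infty)$ and $-h'$ is operator monotone.

**(D)** There is $\kappa\ge1$ such that $h(2\lambda)\le\kappa h(\lambda)$ for all $\lambda$.

Under (L), $h$ is concave, so (D) holds with $\kappa=2$.

The function $h$ is fixed, and the input is a rational pair $(M,\alpha)$ with $\alpha>0$. An algorithm has *ratio* $\rho$ if it always returns a set $I$ with $\mathcal L(I)\le\rho\mathcal L^*$. A ratio is *NP-hard* if achieving it in polynomial time implies P = NP. We prove the following classification.

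| Profile | Complexity | Theorems |
|---|---|---|
| (L) holds | solvable in polynomial time | 2 |
| (D) holds, (L) fails | some constant ratio is achievable, and some ratio above 1 is NP-hard | 3, 4 |
| (D) fails | every constant ratio is NP-hard | 5 |

For the algorithms, we assume that $h$ can be evaluated at a rational point within $2^{-b}$ in time polynomial in $b$ and in the size of the point. The hardness results need no such assumption.

Let $\Delta$ be a common denominator of the entries of $M$. The product of the nonzero eigenvalues of $\Delta^2C_I$ is a positive integer. Hence the nonzero eigenvalues of every $C_I$ lie in $[\lambda_-,\lambda_+]$, where

$$\lambda_+=1+\|M\|_F^2,\qquad \lambda_-=(\Delta^2\lambda_+)^{-N}.$$

## 3. Exact minimization under the Loewner condition

Step 1 below is the inequality of [9, 10], which we prove in the form we need. Step 3 is a standard argument from parametric submodular minimization [14].

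**Theorem 2.** *Under (L), a set with $\mathcal L(I)\le\mathcal L^*+\varepsilon$ can be found in time polynomial in the input size and in $\log(1/\varepsilon)$. Moreover, if $I$ is optimal for $\alpha$ and $I'$ is optimal for $\alpha'>\alpha$, then $I\subseteq I'$.*

**Proof.**

**1. $F$ is submodular.** For $C\succ0$ and any vector $m$,

$$\operatorname{tr}h(C+mm^T)-\operatorname{tr}h(C)=\int_0^1m^Th'(C+t\,mm^T)\,m\,dt.$$

By (L), this quantity is nonincreasing in $C$. Hence $I\mapsto\operatorname{tr}h(C_I+\delta\,\mathrm{Id})$ is submodular for every $\delta>0$. Its limit as $\delta\to0$ is $F(I)+h(0^+)(K-\operatorname{rank}M_I)$. Adding the submodular function $h(0^+)(\operatorname{rank}M_I-K)$ gives $F$.

**2. Finite precision suffices.** The rank of $M_I$ can be computed exactly, and $h$ is $h(1)/\lambda_-$-Lipschitz on $[\lambda_-,\infty)$. So we can compute rational values $\tilde{\mathcal L}(I)$ within $\nu$ of $\mathcal L(I)$ in time polynomial in the input size and in $\log(1/\nu)$.

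The mixed second differences of $\tilde{\mathcal L}$ are at most $4\nu$, and those of $|I|(N-|I|)$ equal $-2$. Therefore $\tilde{\mathcal L}(I)+2\nu|I|(N-|I|)$ is submodular. A rational submodular function given by an evaluation oracle can be minimized in polynomial time [15]. The minimizer is within $\nu(2+N^2/2)$ of optimal for $\mathcal L$.

**3. The optimal sets are nested.** Optimality and submodularity give

$$\alpha'|I\setminus I'|\le F(I\cup I')-F(I')\le F(I)-F(I\cap I')\le\alpha|I\setminus I'|.$$

Thus $I\setminus I'$ is empty. ∎

## 4. Column reweighting algorithm under the doubling condition

Without submodularity, we shrink columns gradually until none carries a large share of the spectral cost, and then discard those that were shrunk. Such reweighting is familiar for leverage scores, through Forster's transform [6] and the work of Cohen et al. [16]. We adapt the scores to $h$.

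Assume (D) and $h\not\equiv0$, and let $\bar h=\min(h,N\alpha)$. Put $j_0=\lfloor\log_2\lambda_-\rfloor$ and $j_1=\lceil\log_2\lambda_+\rceil$. For $j_0\le j\le j_1$, compute nondecreasing rationals

$$g(2^j)\in[\bar h(2^{j+1}),\,2\bar h(2^{j+1})].$$

This takes polynomial time, because $h(2^{-j})\ge\kappa^{-j}h(1)>0$ for $j\ge0$. Set $g=0$ below $2^{j_0-1}$ and keep $g$ constant above $2^{j_1}$. On each dyadic interval in between, interpolate with a rescaled copy of $3t^2-2t^3$.

Then $g$ is $C^1$ and nondecreasing, with $g\le2N\alpha$ and $\lambda g'(\lambda)\le6N\alpha$. Moreover,

$$g\ge\bar h\ \text{ on }[\lambda_-,\lambda_+],\qquad g(2\lambda)\le2\kappa^3h(\lambda),\qquad 0\le\tfrac{\lambda+\mu}{2}\,g[\lambda,\mu]\le9N\alpha. \tag{3}$$

For the last bound, use the estimate on $g'$ when $\mu\le\lambda\le2\mu$, and the estimate on $g$ when $\lambda>2\mu$.

For $x\in\mathbb R_+^N$, define a reweighted Gram matrix and the scores of the columns by

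$$G(x)=\big(e^{-(x_i+x_j)/2}\,m_i^Tm_j\big)_{i,j},\qquad w_i(x)=[g(G(x))]_{ii}.$$

Below, $\tilde w_i$ is an approximation of the current $w_i(x)$ within $\alpha/4$.

**Algorithm 1** Column reweighting

1. Set $x=0$ and $\tau=1/(18N)$.
2. While one of the following moves is available, apply it and recompute the scores:
   - if $\tilde w_i>4\alpha$, increase $x_i$ by $\tau$;
   - if $x_i>0$ and $\tilde w_i<2\alpha$, decrease $x_i$ by $\tau$.
3. If $\sum_i\tilde w_i<3N\alpha/4$, return $\{i:x_i=0\}$. Otherwise return $\emptyset$.

### 4.1. Performance analysis

**Theorem 3.** *Under (D), Algorithm 1 runs in polynomial time and has ratio $\max(4\kappa^3,20)$.*

**Proof.**

**1. The number of moves is polynomial.** Let $\Gamma(\lambda)=\int_0^\lambda g(u)\,du/u$, and define the potential

$$\Psi(x)=\operatorname{tr}\Gamma(G(x))+3\alpha\sum_ix_i\ \ge 0.$$

With $E_i$ the projector on coordinate $i$, we have $\partial_iG=-\frac12(E_iG+GE_i)$. Hence $\partial_i\Psi=3\alpha-w_i$. If $G=U\operatorname{diag}(\lambda_a)U^T$, the Daleckii–Krein formula and (3) give

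$$\partial_iw_i=-\sum_{a,b}\tfrac{\lambda_a+\lambda_b}{2}\,g[\lambda_a,\lambda_b]\,U_{ia}^2U_{ib}^2\in[-9N\alpha,0].$$

So $w_i$ varies by at most $\alpha/2$ during a move of $x_i$, and each move decreases $\Psi$ by at least $\tau\alpha/4$. Since $\Psi(0)\le2N^2\alpha(j_1-j_0+1)$, there are at most $144N^3(j_1-j_0+1)$ moves. The Lipschitz constant of $g$ has polynomial bit size, so the scores can be computed in polynomial time.

**2. The output costs at most $2W$,** where $W=\sum_iw_i=\operatorname{tr}g(G)$ and $G=G(x)$ is taken at termination. At that point $w_i\le5\alpha$ for all $i$, and $w_i\ge\alpha$ whenever $x_i>0$.

Let $I=\{i:x_i=0\}$. Then $\alpha(N-|I|)\le W$. By (3) and eigenvalue interlacing,

$$\operatorname{tr}\bar h(C_I)\le\operatorname{tr}g(G_{II})\le W.$$

If $I$ is returned, then $W<N\alpha$. Thus $\bar h=h$ on the spectrum of $C_I$, and $\mathcal L(I)\le2W$. If $\emptyset$ is returned, then $W\ge N\alpha/2$, and $\mathcal L(\emptyset)=N\alpha\le2W$.

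**3. Every set $J$ satisfies**

$$\sum_{i\in J}w_i\le\tfrac12W+\tfrac12\operatorname{tr}g(2G_{JJ}). \tag{4}$$

For $\theta>0$, let $Q$ be the spectral projector of $G$ on $(\theta,\infty)$. The matrix $Q_{JJ}$ has at most $\operatorname{tr}Q$ nonzero eigenvalues, all at most 1. If $r$ of them exceed $1/2$, then $\operatorname{tr}Q_{JJ}\le\frac12\operatorname{tr}Q+\frac r2$. Since $G_{JJ}\succeq\theta Q_{JJ}$, at least $r$ eigenvalues of $2G_{JJ}$ exceed $\theta$. Integrating against $g'(\theta)\,d\theta$ gives (4).

**4. $W$ is bounded by the optimum.** Let $J$ be optimal. The nonzero eigenvalues of $G_{JJ}$ are those of $\sum_{i\in J}e^{-x_i}m_im_i^T\preceq C_J$. By (3) and (4),

$$W\le\tfrac12W+\kappa^3F(J)+5\alpha(N-|J|).$$

Hence $2W\le\max(4\kappa^3,20)\,\mathcal L^*$. ∎

## 5. Hardness results

### 5.1. Necessity of the Loewner condition

A second order expansion of $F$ shows that small columns interact in pairs through a Loewner matrix. A negative direction of this matrix lets us penalize chosen pairs, and so encode a graph. We assume no smoothness of $h$. The expansion in step 5 is of the kind studied by Lewis and Sendov [17], but we need it uniformly in the dimension.

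**Theorem 4.** *If (L) fails, some ratio $\rho>1$ is NP-hard.*

**Proof.**

**1. It suffices to encode cubic graphs.** Consider a cubic graph with $n$ vertices and independence number $\iota\ge n/4$. Write $e(U)$ for the number of edges inside a vertex set $U$. For small enough $\delta\in(0,1/16)$, it is NP-hard to find an independent set of size at least $(1-12\delta)\iota$ [18].

We construct a matrix with one column per vertex and a set $B$ of background columns. We also choose positive constants $\alpha,\gamma,c_0$ that do not depend on the graph. They will satisfy

$$\begin{aligned}
\mathcal L(I\cup B)&\le\mathcal L(I)&&\text{for all }I,\\
\mathcal L(B\cup U)&\ge c_0n-\gamma\,(|U|-e(U)+\delta n)&&\text{for all }U,\\
\mathcal L(B\cup U)&\le c_0n-\gamma\,(|U|-\delta n)&&\text{for independent }U.
\end{aligned}\tag{5}$$

Then $\mathcal L^*\le c_0n$. If $\mathcal L(I)\le(1+\delta\gamma/c_0)\mathcal L^*$, the set $U$ of vertices in $I$ satisfies

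$$|U|-e(U)\ge\iota-3\delta n\ge(1-12\delta)\iota.$$

Removing one endpoint of each edge inside $U$ leaves an independent set of at least this size.

**2. The case where $h$ is not concave on $(0,\infty)$.** There are $0<x_1<x_2$ such that $h$ falls below its chord $\ell$ somewhere in $(x_1,x_2)$. For small $c>0$, the function

$$h(x)-\ell(x)+c(x-x_1)(x_2-x)$$

is lower semicontinuous, vanishes at both endpoints and takes a negative value. Its minimum on $[x_1,x_2]$ is therefore attained at an interior point $\lambda$. This gives a quadratic $P$ with leading coefficient $c$ such that $P\le h$ on $[x_1,x_2]$ and $P(\lambda)=h(\lambda)$.

Take $B=\emptyset$. Give the column of each vertex an entry $a$ in a private row, and an entry $b$ in the row of each incident edge. The Gram matrix is $\mu\,\mathrm{Id}+b^2A$, where $A$ is the adjacency matrix and $\mu=a^2+3b^2$.

Fix a rational $b>0$ with $3b^2<\min(\lambda-x_1,x_2-\lambda)$, and put $\gamma=2cb^4$. Choose $a$ rational so that $\mu\le\lambda$ is close to $\lambda$. All eigenvalues of principal submatrices then lie in $[x_1,x_2]$, so

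$$F(U)\ge\operatorname{tr}P(\mu\,\mathrm{Id}+b^2A_{UU})=P(\mu)|U|+\gamma\,e(U).$$

For independent $U$, we have $F(U)=h(\mu)|U|\le P(\lambda)|U|$. Thus (5) holds with $c_0=\alpha$, provided $\mu$ is close enough to $\lambda$ and the rational $\alpha$ is close enough to $P(\lambda)+\gamma$.

**3. If $h$ is concave, some Loewner matrix has a negative direction.** Let $f$ be the negative of the right derivative of $h$. It is nonpositive, nondecreasing, right continuous and differentiable almost everywhere.

Suppose that all Loewner matrices of $f$ at points of differentiability are positive semidefinite. Let $\chi$ be a smooth probability density supported in $[0,1]$, and set

$$f_\nu(x)=\int f(x+\nu t)\chi(t)\,dt.$$

The off-diagonal entries of a Loewner matrix of $f_\nu$ are averages of the corresponding entries for $f$ at shifted points. By Fatou's lemma, the diagonal entries are at least the corresponding averages. So $f_\nu$ is operator monotone, and so is its pointwise limit $f$ as $\nu\downarrow0$. Then $f$ is analytic and (L) holds, a contradiction.

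Hence there are points of differentiability $\lambda_1,\dots,\lambda_r>0$ and a vector $c\in\mathbb R^r$ such that

$$c^T\Lambda c=-1,\qquad \Lambda=(f[\lambda_a,\lambda_b])_{a,b}.$$

Moreover, $\sum_a|c_a|h'(\lambda_a)>0$. Otherwise $f$ would attain its maximum value 0 at each $\lambda_a$ with $c_a\ne0$, and $\Lambda$ would vanish on the support of $c$.

**4. Construction in the concave case.** Orient the edges, and index the rows by pairs $(e,a)$, with $e$ an edge and $1\le a\le r$. For a vertex $i$, let

$$v_i(e,a)=\begin{cases}\sqrt{|c_a|}&\text{if $i$ is the tail of $e$},\\ \operatorname{sign}(c_a)\sqrt{|c_a|}&\text{if $i$ is the head of $e$},\\ 0&\text{otherwise.}\end{cases}$$

The column of vertex $i$ is $\sqrt\epsilon\,v_i$. For each row $(e,a)$, the background contains $R$ copies of the corresponding unit vector, scaled by $\sqrt{\lambda_a/R}$. Thus

$$C_{B\cup U}=C_B+X,\qquad X=\epsilon\sum_{i\in U}v_iv_i^T,$$

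where $C_B$ is diagonal with entries $\lambda_a$. The absolute row sums of the Gram matrix of the $v_i$ give $\|X\|\le6\epsilon\|c\|_1$.

**5. The cost counts vertices and edges.** Since $f$ is differentiable at each $\lambda_a$, Hermite interpolation gives a polynomial $P$ with $h(x)-P(x)=o((x-\lambda_a)^2)$ for all $a$. In particular, $P'[\lambda_a,\lambda_b]=-\Lambda_{ab}$.

Each of the $3rn/2$ eigenvalues of $C_B+X$ is within $\|X\|$ of some $\lambda_a$. Replacing $h$ by $P$ therefore changes the trace by $o(\epsilon^2)n$, uniformly in the graph and in $U$. Expanding the polynomial gives

$$F(B\cup U)=\operatorname{tr}h(C_B)+\operatorname{tr}\big(h'(C_B)X\big)-\frac12\sum_{e,a,e',b}\Lambda_{ab}X_{(e,a),(e',b)}^2+o(\epsilon^2)n.$$

Put $z_{ij}(a)=\sum_ev_i(e,a)v_j(e,a)$. The last sum equals $\epsilon^2\sum_{i,j\in U}z_{ij}^T\Lambda z_{ij}$. Here $z_{ii}=3|c|$, with absolute values taken entrywise. For $i\ne j$, we have $z_{ij}=c$ if $i$ and $j$ are adjacent, and $z_{ij}=0$ otherwise. Therefore

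$$F(B\cup U)=\tfrac{3n}2\sum_ah(\lambda_a)+b_\epsilon|U|+\epsilon^2e(U)+o(\epsilon^2)n,$$

where

$$b_\epsilon=3\epsilon\sum_a|c_a|h'(\lambda_a)-\tfrac92\epsilon^2\,|c|^T\Lambda|c|.$$

For small $\epsilon$ we have $b_\epsilon>0$. Take $\gamma=\epsilon^2$, $\alpha=b_\epsilon+\epsilon^2$ and $c_0=\alpha+\frac32\sum_ah(\lambda_a)$. The last two lines of (5) then hold, even with $\delta/2$ in place of $\delta$.

**6. Keeping the background never hurts.** For small $\epsilon$, every $C_I$ has norm less than $\bar\lambda=1+\max_a\lambda_a$. Choose $R$ with $R\alpha>h(\bar\lambda)$.

Adding a whole group of $R$ copies is a rank one update. By interlacing, it increases $F$ by at most $h(\bar\lambda)$, so it decreases $\mathcal L$. Since $\mathcal L$ is concave in the number of copies kept, it is smallest when all of them are kept. Treating the groups in turn gives the first line of (5).

Finally, replace $\alpha$ and the finitely many distinct entries by close rationals. Each row and each column has a bounded number of nonzero entries, so the eigenvalues move by an arbitrarily small amount, uniformly in $n$. Since $h$ is Lipschitz near the $\lambda_a$, (5) still holds. ∎

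The proof also gives a converse to the inequality of [9, 10] for our class of profiles. Apply (5) to the complete graph on four vertices. Since $\delta<1/16$,

$$\mathcal L(B\cup\{i,j\})+\mathcal L(B)>\mathcal L(B\cup\{i\})+\mathcal L(B\cup\{j\}).$$

Hence $F$ is submodular for every $M$ if and only if (L) holds. Lewin and Sabin [19] give a related characterization for monotone relative entropies.

### 5.2. Necessity of the doubling condition

When (D) fails, $h$ acts at some scale like a hard limit on the spectrum. We arrange that this limit can be met only if the discarded columns span many prescribed directions. Reductions from label cover to sparse linear problems go back to [20]. Here we need all constants to be independent of the instance size.

We use the following consequence of the PCP theorem and parallel repetition [21, 22]. For every $\delta>0$ there are integers $q,d$ for which the following problem is NP-hard. The input is a bipartite graph with edge set $E$ and degrees at most $d$, together with a set $\mathcal R_e\subseteq\{1,\dots,q\}^2$ of allowed label pairs for each edge. The task is to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than $\delta|E|$ edges.

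**Theorem 5.** *If (D) fails, every constant ratio is NP-hard.*

**Proof.** Fix an integer $\rho\ge1$. Take $\delta=1/(1600\rho^2)$ and $k=(4q+1)|E|$. Below, $c_1,c_2,c_3$ are positive integers depending only on $q$ and $d$. Each bounds the norm of a matrix that has bounded entries and boundedly many nonzero entries per row and per column.

**1. A dictionary.** An *item* is a pair $\omega=(u,\ell)$ of a vertex and a label. An *option* $o$ of an edge $e=uv$ is a pair $(\ell,\ell')\in\mathcal R_e$. It *uses* the items $(u,\ell)$ and $(v,\ell')$. An item at $u$ is used by at most $q\deg u$ options.

Give each edge one coordinate, with unit vector $t_e$, and put $\Pi=\sum_et_et_e^T$. Give each item at $u$ its own $2q\deg u$ coordinates. The total dimension is $K=(4q^2+1)|E|\le qk$.

For each option $o$ using $\omega$, let $g_{o,\omega}=(1,j,j^2,\dots)$ on the coordinates of $\omega$. Distinct options receive distinct values $j\in\{1,\dots,q\deg u\}$. All minors of a Vandermonde matrix with distinct positive nodes are nonzero. So these vectors remain independent when restricted to any $q\deg u$ coordinates of $\omega$.

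The dictionary $A$ consists of the unit vectors of all item coordinates, together with one vector

$$a_o=t_e+g_{o,\omega}+g_{o,\omega'}$$

for each option $o$ of each edge $e$, where $\omega,\omega'$ are the items used by $o$.

Let $D$ be a set of dictionary vectors. It *buys* an item if it contains more than half of that item's unit vectors. It *serves* an edge if it buys both items of one of the edge's options.

**2. In a satisfiable instance, some set $D$ of size $k$ has $\Pi\preceq c_1^2A_DA_D^T$.** Fix a satisfying labeling. Take the unit vectors of its items and the vectors $a_o$ of its options. Each $t_e=a_o-g_{o,\omega}-g_{o,\omega'}$ is a combination of these vectors. Thus the matrix with columns $t_e$ equals $A_DY$, with $\|Y\|\le c_1$.

**3. In a negative instance, a set $D$ of size at most $2\rho k$ serves at most half the edges.** Let $n_u$ be the number of items bought at $u$. Then $\sum_un_u\,q\deg u\le2\rho k$, so

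$$\sum_{uv\in E}(n_u+n_v)\le10\rho|E|.$$

At most $|E|/4$ edges have $n_u+n_v>40\rho$. Label each vertex at random among its bought items, or arbitrarily if it has none. Each remaining served edge is satisfied with probability at least $1/(400\rho^2)$. There are therefore at most $400\rho^2\delta|E|=|E|/4$ such edges.

**4. Unserved edges give directions that $D$ misses.** Let $e$ be unserved. For each of its options $o$, choose an unbought item $\omega$ used by $o$. By step 1, there is a vector $y_o$, supported on the coordinates of $\omega$ whose unit vectors are outside $D$, such that

$$y_o^Tg_{o',\omega}=\mathbb 1_{o=o'}\quad\text{for all options $o'$ using }\omega.$$

Its entries can be taken from a finite list depending only on $q$ and $d$. The vector $z_e=t_e-\sum_oy_o$, where the sum runs over the options of $e$, is orthogonal to every $a_{o'}$ and to the unit vectors in $D$.

The matrix with columns $z_e$ has norm at most $c_2$, and $\Pi z_e=t_e$. So the $z_e$ are independent, and every $z$ in their span satisfies

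$$A_D^Tz=0,\qquad z^T\Pi z\ge c_2^{-2}\|z\|^2.$$

**5. Choice of the scale.** Let $c_3$ bound $\|c_1^2AA^T\|$, and put $\eta=1/(4c_3c_2^2)\le1/4$ and $T=20\rho q$. There is $\lambda$ with $h((1+\eta)\lambda)>T^2h(\lambda)$, since otherwise iteration would give (D). As $h$ is nondecreasing and left continuous, we may take $\lambda$ rational. Choose a rational $\alpha$ with

$$T\,h(\lambda)<\alpha<h((1+\eta)\lambda)/T.$$

**6. The instance.** Let $\lambda'=(1-\eta)\lambda$ and

$$C_0=\lambda'\big(\mathrm{Id}+(\Pi-c_1^2AA^T)/c_3\big)\succeq0.$$

The matrix $M$ consists of the columns of $c_1\sqrt{\lambda'/c_3}\,A$ and of a background of $R=\lceil8\rho k/\eta\rceil$ copies of $(C_0/R)^{1/2}$. Discarding a set $D$ of dictionary columns leaves

$$C_I=\lambda'\big(\mathrm{Id}+(\Pi-c_1^2A_DA_D^T)/c_3\big).$$

A background column has squared norm at most $2\lambda/R$. Discarding up to $2\rho k$ of them therefore changes $C_I$ by at most $\eta\lambda/2$ in norm. We round $M$ to rationals, in polynomial time, so that each $C_I$ changes by at most a further $\eta\lambda/2$.

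**7. Ratio $\rho$ decides the instance.** In a satisfiable instance, step 2 gives a set $I$ with $k$ discarded columns and $C_I\preceq\lambda\,\mathrm{Id}$. Hence

$$\mathcal L^*\le Kh(\lambda)+\alpha k<2\alpha k.$$

An algorithm with ratio $\rho$ then returns a set of cost less than $2\rho\alpha k$. In particular, it discards at most $2\rho k$ columns.

Suppose that the discarded dictionary columns served at most half the edges. By step 4, at least $|E|/2$ eigenvalues would be at least $\lambda'(1+4\eta)-\eta\lambda\ge(1+\eta)\lambda$. The cost would exceed $T\alpha|E|/2\ge2\rho\alpha k$, a contradiction.

So on a satisfiable instance, the algorithm discards at most $2\rho k$ columns, and these serve more than half the edges. This property can be checked in polynomial time. By step 3, it never holds on a negative instance. ∎

## 6. Application to usual penalties

Throughout this section, the parameters $\beta>0$ and $p$ are rational.

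### 6.1. The nuclear norm

**Theorem 6.** *Problem (2) is solvable in polynomial time. For problem (1) with any fixed rational $\alpha,\beta>0$, some ratio above 1 is NP-hard. However, a solution of (1) with cost at most $\frac54\mathcal L^*+\varepsilon$ can be found in time polynomial in the input size and in $\log(1/\varepsilon)$.*

**Proof.**

**1. The two profiles.** For (2), $h(\lambda)=\beta\sqrt\lambda$ satisfies (L). For (1),

$$h(\sigma^2)=\begin{cases}\sigma^2&\text{if }\sigma\le\beta/2,\\ \beta\sigma-\beta^2/4&\text{if }\sigma\ge\beta/2.\end{cases}$$

This $h$ is concave and 1-Lipschitz. It is not analytic, so (L) fails.

**2. Hardness for a prescribed $\alpha$.** Steps 4 and 5 of Theorem 4 produce a parameter $\alpha_0=b_\epsilon+\epsilon^2$, which is less than $\alpha$ for small $\epsilon$. Add a private row for each vertex, carrying a background eigenvalue $\Omega$. In that row, give the vertex column an entry $\xi$ such that

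$$h(\Omega+\xi^2)-h(\Omega)=\alpha-\alpha_0.$$

As $\Omega\to\infty$, we have $\xi^2=O(\sqrt\Omega)$. The new matrix $C_{B\cup U}$ has two diagonal blocks whose spectra are at least $\Omega/2$ apart, and an off-diagonal block of norm $O(\xi)$.

Deleting an off-diagonal block $Z$ from a symmetric matrix moves each eigenvalue by at most $\|Z\|^2$ divided by this gap [23]. Hence $\mathcal L(B\cup U)$ changes by

$$n\big(h(\Omega)+\alpha-\alpha_0\big)+O(n\,\Omega^{-1/2}).$$

Fix $\Omega$ large, and apply step 6 of Theorem 4 with a correspondingly larger $\bar\lambda$. This gives (5) for the prescribed $\alpha$.

**3. Approximation.** The profile $h_0(\lambda)=\beta(\sqrt{\lambda+\beta^2/4}-\beta/2)$ satisfies (L). We claim that $h_0\le h\le\frac54h_0$. By scaling, it suffices to take $\beta=2$.

For $\sigma\le1$, the ratio $h/h_0$ equals $(1+\sqrt{1+\sigma^2})/2$, which lies in $[1,5/4]$. For $\sigma\ge1$, the two inequalities read

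$$2\sqrt{1+\sigma^2}\le2\sigma+1,\qquad 4\sigma+3\le5\sqrt{1+\sigma^2}.$$

The first follows by squaring, and the second is the Cauchy–Schwarz inequality. Applying Theorem 2 to $h_0$ gives the result. ∎

Alternating minimization has no such guarantee. If $M$ has $N$ equal columns $m$ with $\|m\|^2>\alpha$, then $(L,S)=(0,M)$ minimizes (1) in each variable separately. Its cost is $N\alpha$, whereas $(M,0)$ costs $\beta\sqrt N\|m\|$.

### 6.2. Schatten penalties

Let $\varphi(s)=\beta s^p$, where $p=0$ stands for the rank. The operator monotonicity in step 3 below is a case of a theorem of Uchiyama [24], and we include a short proof.

**Theorem 7.** *The noiseless problem is solvable in polynomial time for $0\le p\le2$, and the noisy problem for $4/3\le p\le2$. For every other $p\ge0$, some constant ratio is achievable and some ratio above 1 is NP-hard.*

**Proof.** In both problems $h(4\lambda)\le\max(4,2^p)h(\lambda)$, so (D) holds. The noiseless profile $\beta\lambda^{p/2}$ satisfies (L) exactly when $p\le2$. It remains to decide (L) for the noisy problem.

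**1. The cases $p\le1$ and $p\ge2$.** If $p\le1$, then $h(\lambda)=\lambda$ near 0, while $h(\lambda)\le\beta\lambda^{p/2}$ everywhere. So $h$ is not analytic. If $p=2$, then $h$ is linear and (L) holds. If $p>2$, then $h$ is positive and $h(\lambda)=o(\lambda)$ near 0, so it is not concave.

**2. A parametrization for $1<p<2$.** Rescaling preserves (L), so we may take $\beta=2/p$. The minimizer $s$ satisfies $\sigma=s+s^{p-1}$, and $h'(\sigma^2)=(\sigma-s)/\sigma$. With $v=s^{2-p}$, this gives

$$\lambda=v^a(1+v)^2,\qquad 1-h'(\lambda)=\frac v{1+v},\qquad a=\frac{2(p-1)}{2-p}.$$

If $p<4/3$, then $a<1$ and $1-h'(\lambda)\sim\lambda^{1/a}$ near 0. This function is not concave, so (L) fails.

**3. If $4/3\le p<2$, then $\lambda\mapsto v$ is operator monotone.** Here $a\ge1$. On the upper half-plane $\mathbb H$, let

$$\Theta(v)=a\operatorname{Log}v+2\operatorname{Log}(1+v).$$

Since $\operatorname{Im}\Theta'<0$ on the convex set $\mathbb H$, integration along segments shows that $\Theta$ is injective.

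Let $\Sigma$ be the strip $0<\operatorname{Im}z<\pi$. The set $\Theta(\mathbb H)\cap\Sigma$ is open and nonempty. It is also closed in $\Sigma$. Indeed, $|\operatorname{Re}\Theta|\to\infty$ at $0$, $-1$ and $\infty$, and at every other real point $\operatorname{Im}\Theta$ tends to $0$, $a\pi$ or $(a+2)\pi$. Hence $\Sigma\subseteq\Theta(\mathbb H)$.

Thus $\Theta^{-1}(\operatorname{Log}\lambda)$ maps $\mathbb H$ into itself. By injectivity, it agrees near the positive axis with the local analytic extension of $v(\lambda)$. Loewner's theorem shows that $v$ is operator monotone. So is $v/(1+v)$, and (L) holds. ∎

### 6.3. Other penalties

Suppose that a penalty performs *thresholding*: in the noisy problem, $s=0$ is optimal for all small $\sigma$, but not for all $\sigma$. Then $h(\lambda)=\lambda$ near 0 but not everywhere, so (L) fails. The noisy problem is therefore NP-hard for every thresholding penalty, including the SCAD, minimax concave and logarithmic ones.

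The third class also contains a natural example. The noisy problem with the constraint $\|L\|\le\tau$, where $\tau>0$, has profile $h(\lambda)=(\sqrt\lambda-\tau)_+^2$. This violates (D), so every constant ratio is NP-hard.

## 7. Conclusion

The complexity of rPCA with an $\ell_{2,0}$ penalty is determined by two properties of one scalar function. Operator monotonicity decides exact solvability, and doubling decides constant ratio approximability. In particular, the two formulations in [1] lie in different classes: the exact decomposition needs no relaxation of the count, while the least squares criterion is NP-hard.

These are worst case statements, and we have not studied practical running times. Two questions remain open: the best ratio for problem (1), which we only locate in $(1,5/4]$, and the classification of nonseparable spectral penalties.
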